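# Learning Curves of Any-stepsize SGD under Fenchel–Young Losses: A Critical Margin at the Golden Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent (SGD) with any constant stepsize learns margin-separable data under many Fenchel–Young losses. The known guarantees are polynomial in the sample size $t$, although each fixed separable distribution can be learned with exponentially small error. We ask which losses give SGD an exponential learning curve. In Hilbert space, the answer changes at the data margin $\gamma_\star=(\sqrt5-1)/2$. Above it, the logistic loss succeeds with every stepsize. Below it, every Fenchel–Young loss fails with every stepsize. For margin $\gamma<\gamma_\star$, the worst learning curve of the logistic loss is exactly $\exp(-t^{\gamma/(1-\gamma^2)+o(1)})$, whereas every loss with separation margin has curves arbitrarily close to $1/t$. On compactly supported data, losses with separation margin have a sharp critical stepsize, equal to twice the boundary curvature of the potential. Finally, shifting the separation margin by $\sqrt t$ gives exponential curves for all data margins and all stepsizes.

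## 1 Introduction

Constant-stepsize SGD for linear classification is the recursion

$$w_0=0,\qquad w_{t+1}=w_t+\eta\,g(\langle w_t,z_t\rangle)\,z_t. \tag{SGD}$$

Here $z_t=y_tx_t$ are independent samples from a distribution $P$, $\eta>0$ is the stepsize, and $g=-\ell'$ for a loss $\ell$. On separable data, $\eta$ need not be small. Wu et al. [18] proved this for the logistic loss, and Bao, Sakaue and Takezawa [3] developed an any-stepsize theory for Fenchel–Young losses. Their bounds favor losses with *separation margin*, which vanish beyond a finite score. Such losses keep $\|w_t\|$ bounded, and [3] leaves open what is gained or lost when the norm grows forever.

We compare these losses by their *learning curves*

$$\mathcal E(t)=\mathbb E\big[P\{z:\langle w_t,z\rangle\le0\}\big],$$

with $P$ fixed as $t\to\infty$. A curve is *exponential* if $\mathcal E(t)\le e^{-ct}$ for some $c>0$ and all large $t$. Which Fenchel–Young losses make the curve exponential on every distribution with margin $\gamma$? Does separation margin help?

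**Theorem 1 (Informal version of Theorems 2 and 3).** *Consider data in the unit ball of an infinite-dimensional Hilbert space, with margin $\gamma$, and any stepsize.*

- *If $\gamma>\gamma_\star=(\sqrt5-1)/2$, the logistic loss always has an exponential curve.*
- *If $\gamma<\gamma_\star$, every Fenchel–Young loss has a non-exponential curve. The worst curve of the logistic loss is $\exp(-t^{\gamma/(1-\gamma^2)+o(1)})$. Under separation margin, the curve can come arbitrarily close to $1/t$.*

Norm growth therefore has a statistical benefit. A few atypical early samples can put a wrong weight on a rare feature. A growing iterate eventually outweighs this error, whereas a bounded iterate keeps it until a correcting sample arrives.

We also find the critical stepsize for losses with separation margin on compactly supported data (Theorem 5). It is zero for the Rényi 2-loss, which has the best optimization bound in [3]. Theorem 6 removes these obstructions by a small change to the update.

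### 1.1 Related work

The closest any-stepsize results are polynomial. For the logistic loss and fixed $\eta$, Wu et al. [18] bound the zero-one error, averaged over the first $t$ iterates, by $\tilde O(1/(\gamma^2t))$. Under separation margin, Bao et al. [3] show that some iterate has population risk at most $\varepsilon$ within order $\varepsilon^{-(\alpha+2)}$ steps, where $\alpha$ depends on the potential. Recent work studies the convergence of the cross-entropy loss under large-stepsize SGD [7] and the transition time of full-batch gradient descent [6, 17].

Exponential test-error rates for SGD were proved by Pillaud-Vivien et al. [15] and Nitanda and Suzuki [13]. They allow label noise, but use explicit regularization whose strength depends on the distribution. We study the unregularized recursion.

The distinction between exponential and $1/t$ curves goes back to Schuurmans [16]. Bousquet et al. [5] characterize the optimal fixed-distribution rates, and Hanneke and Xu [8] characterize those of empirical risk minimization. Stretched exponentials occur in neither classification. We borrow from this literature the method of combining many hard instances into one distribution [2, 5].

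Our proofs also use the perceptron argument [14], the distance monotonicity of relaxation methods [1, 12], and comparators along the max-margin ray, as in [18]. Turning a vector by many small projections is a familiar device for products of projections [10]. Ji et al. [9] showed that polynomially tailed losses can give poor margins, which underlies our heavy-tail example. Lizama [11] raises the threshold of the hinge loss during training to maximize the margin, and Theorem 6 uses the same idea.

### 1.2 Notation

Let $\mathcal H$ be a separable real Hilbert space. When it is infinite-dimensional, $e_0,e_1,\dots$ is an orthonormal sequence. We call $\langle w,z\rangle$ the *score* of $z$ at $w$, and write

$$v_s=\langle w_s,z_s\rangle,\qquad a_s=\eta g(v_s),\qquad A_t=\sum_{s<t}a_s.$$

A *word* is a finite sequence of points fed to (SGD). For $\gamma\in(0,1]$, put

$$\sigma=\sqrt{1-\gamma^2},\qquad \theta_\gamma=\frac{\gamma}{1-\gamma^2}\in(0,\infty].$$

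Then $\theta_\gamma$ increases with $\gamma$, and $\theta_{\gamma_\star}=1$.

## 2 Preliminaries on Fenchel–Young losses

We use the binary Fenchel–Young losses of [3, 4].

**Assumption 1.** The potential $\phi:[0,1]\to\mathbb R$ is continuous, with $\phi(0)=0$ and $\phi(\mu)=\phi(1-\mu)$. On $(0,1)$ it is twice continuously differentiable, with $\phi''>0$. The loss is $\ell(v)=\max_{\mu\in[0,1]}\{-\mu v-\phi(\mu)\}$.

The maximizer is $g(v)=-\ell'(v)$. It is continuous and nonincreasing, takes values in $[0,1]$, and has $g(0)=1/2$. Put $m=-\phi'(0+)\in(0,\infty]$. Then $g(v)>0$ exactly when $v<m$, and $\phi'(g(v))=-v$ for $|v|<m$.

**Definition.** The loss has

- *separation margin* if $m<\infty$;
- a *light tail* if $m=\infty$ and $g(cv)/g(v)\to0$ as $v\to\infty$, for every $c>1$;
- a *heavy tail* if $m=\infty$ and $\inf_{v\ge0}g(2v)/g(v)>0$.

**Effective margin.** The function

$$T(v)=\frac{v}{\eta g(v)}$$

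is an increasing bijection from $[0,m)$ to $[0,\infty)$. It is the time scale on which scores reach $v$. We call $m_t=T^{-1}(t)$ the *effective margin*. It minimizes $2\eta t\,\ell(v)+v^2$, the objective that defines $\rho$ in [3, 18]. Under a light tail, $T(cv)/T(v)\to\infty$ for every $c>1$.

## 3 Learning curves of any-stepsize SGD

**Assumption 2.** The support $S$ of $P$ lies in the unit ball of $\mathcal H$, and the margin $\sup_{\|w\|=1}\inf_{z\in S}\langle w,z\rangle$ is positive.

Both assumptions hold throughout. Let $\mathcal P_\gamma$ be the set of such distributions with margin at least $\gamma$.

**Theorem 2 (Critical margin).** *Let $\mathcal H$ be infinite-dimensional.*

*(a) If $\gamma>\gamma_\star$, the learning curve is exponential for every light-tailed loss, every $\eta>0$ and every $P\in\mathcal P_\gamma$.*

*(b) If $\gamma<\gamma_\star$, then for every loss and every $\eta>0$, some $P\in\mathcal P_\gamma$ has a non-exponential learning curve.*

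Part (b) needs no assumption on the tail. The next theorem measures the failure for each type of loss.

**Theorem 3 (Rates).** *Let $\mathcal H$ be infinite-dimensional, and fix any $\eta>0$.*

*(a) Suppose the loss has a light tail. For every $P\in\mathcal P_\gamma$ and every $\theta\in(0,1]$ with $\theta<\theta_\gamma$, there is $c>0$ such that, for all large $t$,*

$$\mathcal E(t)\le\Pr\Big(\inf_{z\in S}\langle w_t,z\rangle\le0\Big)\le\exp\big(-c\,T(\theta m_t)\big).$$

*(b) Suppose the loss has a light tail and $\gamma<\gamma_\star$. There is $P\in\mathcal P_\gamma$ such that, for every $\theta>\theta_\gamma$,*

$$\mathcal E(t)\ge t^{-1}\exp\big(-T(\theta m_t)\big)\quad\text{for infinitely many }t.$$

*(c) Suppose the loss has separation margin and $\gamma<\gamma_\star$. For every sequence $\varepsilon_t\to0$, there is $P\in\mathcal P_\gamma$ with $\mathcal E(t)\ge\varepsilon_t/t$ for infinitely many $t$.*

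*(d) Suppose the loss has a heavy tail and $\gamma<1/\sqrt2$. There is $P\in\mathcal P_\gamma$, supported in a plane, with $\mathcal E(t)\ge1/(64t)$ for infinitely many $t$.*

For the logistic loss, $T(v)=v(1+e^v)/\eta$. Hence $m_t\sim\ln t$ and $T(\theta m_t)=t^{\theta+o(1)}$, and parts (a) and (b) give the exact exponent.

**Corollary 4.** *For the logistic loss, infinite-dimensional $\mathcal H$, every $\eta>0$ and every $\gamma<\gamma_\star$,*

$$\min_{P\in\mathcal P_\gamma}\ \liminf_{t\to\infty}\frac{\ln\ln(1/\mathcal E(t))}{\ln t}=\frac{\gamma}{1-\gamma^2}.$$

The example in Theorem 3(c) uses infinitely many rare features. For compact support, and in particular in finite dimension, the stepsize decides the outcome.

**Theorem 5 (Critical stepsize).** *Suppose the loss has separation margin and $\kappa=\lim_{\mu\downarrow0}\phi''(\mu)$ exists in $[0,\infty]$.*

*(a) If $\eta<2\kappa$, every compactly supported $P$ has an exponential learning curve.*

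*(b) If $\eta>2\kappa$, then for every sequence $\varepsilon_t\to0$, there is $P$ on $\mathbb R^4$ with $\mathcal E(t)\ge\varepsilon_t/t$ for infinitely many $t$.*

Every distribution in these lower bounds can be learned exponentially fast by a one-pass method that needs no tuning.

**Theorem 6 (Moving separation margin).** *Suppose the loss has separation margin, and replace (SGD) by*

$$w_0=0,\qquad w_{t+1}=w_t+\eta\,g\big(\langle w_t,z_t\rangle-\sqrt t\,\big)z_t.$$

*The learning curve is exponential for every $\eta>0$ and every $P$ satisfying Assumption 2.*

### 3.1 Proof outline

Let $u$ be the max-margin direction, scaled to have norm $1/\gamma$. While scores are being pushed toward a level $M$, the distance from the iterate to $Mu$ essentially cannot increase. It starts at $M/\gamma$. The first updates have scores well below $M$ and necessarily reduce it to about $M\sigma/\gamma$.

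An unlucky word loses almost no further distance. It moves the iterate along a circle around $Mu$ until the whole deviation is orthogonal to $u$ (Lemma 10). This takes about $T(M)$ samples, so it has probability about $e^{-CT(M)}$.

Typical later samples move the iterate along $u$ without enlarging the deviation (Lemma 9). A test point has an orthogonal component of norm at most $\sigma$. The worst score at time $t$ is therefore about

$$m_t-\sigma\cdot\frac{M\sigma}{\gamma}=m_t-\frac{M}{\theta_\gamma}.$$

An error requires $M\gtrsim\theta_\gamma m_t$, and hence an atypical run of length about $T(\theta_\gamma m_t)$. This length is $o(t)$ when $\theta_\gamma<1$, which is the inequality $\gamma^2+\gamma<1$. Complete proofs are in the appendices.

## 4 Examples of loss functions

Table 1 covers the main potentials of [3]. A smaller $\alpha$ gives a better optimization bound there.

**Table 1.** Worst learning curves for $\gamma<\gamma_\star$, and the critical stepsizes of Theorem 5. Lower bounds hold for infinitely many $t$.

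| Potential | Type | $\alpha$ in [3] | Worst curve | $2\kappa$ |
|---|---|---|---|---|
| Shannon | light tail | $1$ | $\exp(-t^{\theta_\gamma+o(1)})$ | – |
| Probit | light tail | – | $\exp(-t^{\theta_\gamma^2+o(1)})$ | – |
| Semi-circle | heavy tail | $2$ | $\ge1/(64t)$ | – |
| Tsallis, Rényi, $0<q<1$ | heavy tail | $1/q$ | $\ge1/(64t)$ | – |
| Tsallis, Rényi, $1<q<2$ | sep. margin | $1/q$ | $\ge\varepsilon_t/t$ | $\infty$ |
| Tsallis, $q=2$ | sep. margin | $1/2$ | $\ge\varepsilon_t/t$ | $8$ |
| Tsallis, $q>2$ | sep. margin | $1/2$ | $\ge\varepsilon_t/t$ | $2q$ |
| Rényi, $q=2$ | sep. margin | $1/3$ | $\ge\varepsilon_t/t$ | $0$ |

**Probit and semi-circle entropies.** The probit loss has $g(v)=\Phi(-v)$, with $\Phi$ the standard normal distribution function. Thus $\ln T(v)\sim v^2/2$ and $T(\theta m_t)=t^{\theta^2+o(1)}$. The semi-circle potential $-2\sqrt{\mu(1-\mu)}$ gives $g(v)\sim v^{-2}$.

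**Tsallis entropy.** Here $\phi(\mu)=[\mu^q+(1-\mu)^q-1]/(q-1)$. For $q<1$, $g(v)$ is of order $v^{-1/(1-q)}$. For $q>1$, we have $m=q/(q-1)$, and $\kappa$ follows from $\phi''(\mu)=q[\mu^{q-2}+(1-\mu)^{q-2}]$. Among Tsallis losses with separation margin, exactly those with $q<2$ are exponential on all compactly supported data at all stepsizes.

**Rényi entropy.** Here $\phi(\mu)=\ln[\mu^q+(1-\mu)^q]/(q-1)$. For $q<2$, we have $\phi''(\mu)\sim q\mu^{q-2}$ as $\mu\downarrow0$, as in the Tsallis case. For $q=2$,

$$\phi''(\mu)=\frac{8\mu(1-\mu)}{(1-2\mu+2\mu^2)^2}\to0.$$

This vanishing curvature produces the exponent $\alpha=1/3$ in [3]. It also puts every stepsize above the critical value.

## 5 Discussion and open problems

**Comparison with Bao et al. [3].** Under separation margin, each mistake has $a_s\ge\eta/2$, so Lemma 7 gives

$$\sum_{t\ge0}\mathcal E(t)\le\frac{2(2m+\eta)}{\eta\gamma^2}.$$

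Thus the averaged error is $O(1/t)$, uniformly over $\mathcal P_\gamma$. Theorem 3(c) shows that fixing the distribution need not improve the exponent of $t$. In contrast, the logistic curve is superpolynomial on every fixed distribution. Separation margin gives good uniform bounds but can give much worse learning curves.

**Scope.** The constants and burn-in times in our upper bounds depend on $P$, the loss and $\eta$. As usual for fixed-distribution rates, the lower bounds hold along subsequences. The boundary cases $\gamma=\gamma_\star$ and $\eta=2\kappa$ remain open. We also do not know whether Theorem 5(b) holds in dimension two or three.

## Appendix A. Technical lemmas

In Lemmas 7–9, $\gamma$ is the exact margin of $P$. Let $\bar z$ be the point of least norm in the closed convex hull of $S$, and put $u=\bar z/\gamma^2$. By the projection theorem,

$$\|\bar z\|=\gamma,\qquad\|u\|=1/\gamma,\qquad\langle u,z\rangle\ge1\quad(z\in S).$$

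In particular, $\langle w_t,\bar z\rangle$ is nondecreasing in $t$.

We use two expansions of the square. If $\langle f,z_s\rangle\ge M$, then

$$\|w_{s+1}-f\|^2-\|w_s-f\|^2\le a_s(2v_s-2M+a_s). \tag{1}$$

If $d\perp u$, then

$$\|w-(M+h)u-d\|^2-\|w-Mu-d\|^2=\frac h{\gamma^2}\big(2M+h-2\langle w,\bar z\rangle\big). \tag{2}$$

**Lemma 7.** *For every sample sequence in $S$,*

$$\gamma A_t\le\|w_t\|\le A_t\le(4m_t+\eta)/\gamma^2,$$

*and $A_t\le(2m+\eta)/\gamma^2$ if $m<\infty$. If $\langle f,z\rangle\ge M\ge0$ on $S$, then for $r\le t$,*

$$\|w_t-f\|^2\le\|w_r-f\|^2+\eta t\,g(M-\eta/2)\,(2A_t+\eta). \tag{3}$$

*Proof.* We have $A_t\le\langle w_t,u\rangle\le\|w_t\|/\gamma$ and $\|w_t\|\le A_t$. Fix $V\ge0$. The steps with $v_s>V$ have total coefficient at most $\eta tg(V)$, and all steps have $v_s\le A_t$. Summing (1) with $f=0$ gives

$$\gamma^2A_t^2\le\|w_t\|^2\le\big(2V+\eta+2\eta tg(V)\big)A_t.$$

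Take $V=m_t$ or $V=m$.

For (3), the right side of (1) is nonpositive when $v_s\le M-\eta/2$. Otherwise it is at most $\eta g(M-\eta/2)(2A_t+\eta)$. ∎

**Lemma 8 (Stochastic perceptron argument).** *Let $K$ be a nonempty compact subset of the closed convex hull of $S$, and let $\delta>0$. There is $p=p(P,K,\delta)>0$ with the following property.*

*Consider a recursion $w_0=0$, $w_{s+1}=w_s+a_sz_s$, where $a_s\ge0$ is determined by $z_0,\dots,z_s$. Fix $r<t$, $A,a>0$ and $M\in\mathbb R$. Suppose that, for every sample sequence, $A_t\le A$, and $a_s\ge a$ whenever $r\le s<t$ and $v_s\le M+\delta A$. Then*

$$\Pr\Big(\min_{z\in K}\langle w_s,z\rangle<M\text{ for all }r\le s<t\ \Big|\ z_0,\dots,z_{r-1}\Big)\le\exp\Big(\frac Aa-\frac{p(t-r)}2\Big).$$

*Proof.* By compactness, there is a finite $F\subset S$ such that every point of $K$ is within $\delta/2$ of the convex hull of $F$. Let $p>0$ be the least $P$-mass of a ball of radius $\delta/2$ centered in $F$. For any $w$, consider the ball around the point of $F$ with the least score. All its points have score at most $\min_K\langle w,\cdot\rangle+\delta\|w\|$.

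Let $B_s$ be the event that the minimum over $K$ is below $M$ at times $r,\dots,s$. Let $I_s$ be the indicator of $v_s\le M+\delta A$. On $B_s$,

$$\mathbb E[e^{-I_s}\mid z_0,\dots,z_{s-1}]\le1-p(1-e^{-1})\le e^{-p/2}.$$

Iterating, the conditional expectation of $\mathbf 1_{B_{t-1}}\exp(-\sum_{s=r}^{t-1}I_s)$ is at most $e^{-p(t-r)/2}$. The claim follows because $\sum_{s=r}^{t-1}I_s\le A/a$. ∎

**Lemma 9 (Tracking).** *Suppose the loss has a light tail. Fix $\epsilon>0$ and an integer $J\ge0$ with $\theta:=1-J\epsilon>\epsilon$. Given $t$, put*

$$L=m_t,\qquad h=\epsilon L,\qquad M_j=\theta L+jh,\qquad t_j=\lceil T(M_j)\rceil,$$

*so that $M_J=L$ and $t_J=t$. There is $c>0$ such that the following holds for all large $t$. Conditionally on any values in $S$ of the first $\lfloor t_0/2\rfloor$ samples, with probability at least $1-e^{-ct_0}$:*

*(i) $\langle w_{t_j},\bar z\rangle\ge M_j-h$ for $0\le j\le J$;*

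*(ii) for all $r\le t_0$ and all $d\perp u$ with $\langle d,z\rangle\ge0$ on $S$,*

$$\|w_t-(L+h)u-d\|^2\le\|w_r-M_1u-d\|^2+6\epsilon L^2/\gamma^2.$$

*Proof.* For large $t$, Lemma 7 gives $A_t\le A:=5L/\gamma^2$. Apply Lemma 8 on $[\lfloor t_j/2\rfloor,t_j)$ with

$$K=\{\bar z\},\qquad\delta=\epsilon\gamma^2/10,\qquad M=M_j-h,\qquad a=\eta g(M_j-h/2).$$

The light tail gives $A/a=O(T(M_j-h/2))=o(t_j)$. Since $\langle w_s,\bar z\rangle$ is nondecreasing, the $j$th inequality in (i) fails with probability at most $\exp(o(t_j)-pt_j/4)$. A union bound proves (i).

Assume (i). Use the comparator $M_1u+d$ on $[r,t_0]$, and $M_{j+1}u+d$ on $[t_{j-1},t_j]$ for $1\le j\le J$. For large $t$,

$$\eta t_j\,g(M_{j+1}-\eta/2)\le2M_j\,\frac{g(M_j+h/2)}{g(M_j)}=o(L). \tag{4}$$

By (3), the squared distance to the comparator grows by $o(L^2)$ on each interval, uniformly in $r$ and $d$. By (2) and (i), each of the $J$ changes of comparator adds at most $5h^2/\gamma^2$. Since $Jh^2\le\epsilon L^2$, (ii) follows. ∎

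**Lemma 10 (Steering).** *Let $\gamma\in(0,1)$, $0<M<m$, and let $k,N\ge1$ be integers. Put*

$$Z(\gamma,k,N)=\{\gamma e_0+(i\sigma/N)e_k:0\le i\le N\}.$$

*Some word in this set, of length at most $T(M)/\gamma^2+1$, takes (SGD) from $0$ to a point $\xi e_0+\zeta e_k$ with $\zeta>0$ and*

$$M\le\gamma\xi\le M+\eta,\qquad\zeta^2\ge\frac{M^2\sigma^2}{\gamma^2}-\frac{2M(M+\eta)}{\gamma^4N}.$$

*Moreover, either $\xi/\zeta=\gamma/\sigma$, or $\gamma\xi\le M+\eta g\big(M-M/(\gamma^2N)\big)$.*

*Proof.* Write the current iterate as $\xi e_0+\zeta e_k$. While $\gamma\xi<M$, feed the point with the largest $i$ whose score is below $M$. The point $i=0$ always qualifies. Each step raises $\gamma\xi$ by $\gamma^2a_s\in[\gamma^2\eta g(M),\eta]$. This proves the bounds on the length and on $\gamma\xi$, and shows that $\sum a_s\le(M+\eta)/\gamma^2$.

Both coordinates are nondecreasing, so the steps with $i=N$ form a nonempty initial segment. At its end, the iterate lies on the ray through $\gamma e_0+\sigma e_k$. Define

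$$Q=(M/\gamma-\xi)_+^2+\zeta^2.$$

On this ray, $Q\ge M^2\sigma^2/\gamma^2$. Indeed, if $\gamma\xi\le M$, then $Q$ is the squared distance to $(M/\gamma)e_0$, whose distance from the ray is $M\sigma/\gamma$. Otherwise $\zeta\ge M\sigma/\gamma^2$.

In a later step, the maximality of $i$ gives

$$0<M-v_s\le\sigma\zeta/N\le M/(\gamma^2N),$$

because $\zeta\le A_s<M/\gamma^2$. By convexity, $Q$ decreases in this step by at most

$$2a_s\big[\gamma(M/\gamma-\xi)-(i\sigma/N)\zeta\big]=2a_s(M-v_s).$$

At termination $Q=\zeta^2$, so summing proves the bound on $\zeta$. The two final alternatives correspond to whether or not the last step has $i=N$. ∎

For $M\ge\eta$ and large $N$, Lemma 10 gives

$$\sigma\zeta\ge R_NM,\qquad R_N:=\sigma\sqrt{\frac{\sigma^2}{\gamma^2}-\frac4{\gamma^4N}}\ \xrightarrow[N\to\infty]{}\ \frac1{\theta_\gamma}. \tag{5}$$

**Building one distribution in stages.** All lower bounds use the following scheme. Start with weight $1$ on a *base point*, and set $n_0=1$. At stage $k\ge1$:

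1. Add finitely many *setup points*, with positive weights totaling at most $1/(4n_{k-1})$. Let $P_k$ be the normalization of the current measure.
2. Choose an integer $n_k\ge4n_{k-1}$, as large as needed, and add a *trigger* $b_k$ with weight $1/n_k$.

Let $P$ be the normalization of the final measure. The total weight is at most $2$, and the weight added after $P_k$ is defined is at most $2/n_k$. Hence $P\ge(1-2/n_k)P_k$ as measures, and $P\{b_k\}\ge1/(2n_k)$.

Since $(1-2/n)^n\ge1/16$ for $n\ge4$, an event involving at most $n_k$ samples keeps at least $1/16$ of its $P_k$-probability under $P$. In particular,

$$\mathcal E(n_k)\ge\frac{\pi_k}{32n_k},\qquad\pi_k:=\Pr\nolimits_{P_k}\big(\langle w_{n_k},b_k\rangle\le0\big). \tag{6}$$

The distribution $P_k$ is fixed before $n_k$ is chosen.

## Appendix B. Proofs of Theorems 2 and 3

**Proof of Theorem 3(a).** Since $\theta_\gamma$ is increasing, we may take $\gamma$ to be the exact margin. Choose a small $\epsilon$ and an integer $J$ with $\theta=1-J\epsilon$, taking $J=0$ if $\theta=1$. Work on the event of Lemma 9.

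We first bound the distance at time $t_0$. Every step has $v_s\le A_s$. By (4), the steps before $t_0$ with $v_s>M_1$ have total coefficient $o(L)$. Since $A_t=O(L)$, summing (1) with $f=M_1u$ gives

$$
\begin{aligned}
\|w_{t_0}-M_1u\|^2
&\le\frac{M_1^2}{\gamma^2}-2\sum_{s<t_0}a_s(M_1-A_s)_++o(L^2)\\
&\le\frac{M_1^2}{\gamma^2}-2\int_0^{A_{t_0}}(M_1-x)_+\,dx+o(L^2)\\
&=\frac{M_1^2\sigma^2}{\gamma^2}+(M_1-A_{t_0})_+^2+o(L^2).
\end{aligned}
$$

By Lemma 9(i), $A_{t_0}\ge\langle w_{t_0},\bar z\rangle\ge M_1-2h$. Let $\perp$ denote the component orthogonal to $u$. Lemma 9(ii), with $r=t_0$ and $d=0$, yields

$$\frac{\|w_t^\perp\|^2}{L^2}\le\frac{(\theta+\epsilon)^2\sigma^2}{\gamma^2}+4\epsilon^2+\frac{6\epsilon}{\gamma^2}+o(1).$$

Each $z\in S$ has $\|z^\perp\|\le\sigma$. Therefore

$$\langle w_t,z\rangle=\langle w_t,\bar z\rangle\langle u,z\rangle+\langle w_t^\perp,z^\perp\rangle\ge(1-\epsilon)L-\sigma\|w_t^\perp\|.$$

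As $\theta\sigma^2/\gamma<1$, the right side is positive for small enough $\epsilon$ and all large $t$. The event fails with probability at most $e^{-cT(\theta m_t)}$. ∎

**Proof of Theorem 3(b).** Fix a sequence $\theta_k\in(\theta_\gamma,1)$ decreasing to $\theta_\gamma$. The base point is $\gamma e_0$. At stage $k$, use (5) to choose $N$ and $J$ so large that $\epsilon=(1-\theta_k)/J$ satisfies $\epsilon<\theta_k$ and

$$1+\epsilon+\sqrt{10\epsilon}/\gamma<R_N(\theta_k-\epsilon). \tag{7}$$

The setup points are $Z(\gamma,k,N)$, and the trigger is $b_k=\gamma e_0-\sigma e_k$. Then $P_k$ has exact margin $\gamma$, with $u=e_0/\gamma$. Let $p_k$ be the least $P_k$-mass of a setup point.

For large $t$, use the notation of Lemma 9 with $\theta=\theta_k$. Take the word of Lemma 10 at level $M=(\theta_k-\epsilon)L$. Its length is $r=o(T(\theta_kL))$, so $r\le\lfloor t_0/2\rfloor$. The samples begin with this word with probability at least $p_k^r$.

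After the word, put $d=\zeta e_k$. This vector has nonnegative scores on the support of $P_k$, and $\|w_r-M_1u-d\|\le2h/\gamma$. By Lemma 9, with conditional probability at least $1/2$,

$$\|w_t-(L+h)u-d\|\le\sqrt{10\epsilon}\,L/\gamma.$$

On this event, (5) and (7) give

$$\langle w_t,b_k\rangle\le L+h-\sigma\zeta+\sqrt{10\epsilon}\,L/\gamma<0.$$

Choose $n_k=t$ so large that $p_k^r/64\ge\exp(-T(\theta_km_t))$, and apply (6). Every $\theta>\theta_\gamma$ exceeds $\theta_k$ for all large $k$, which proves the claim. ∎

**Proof of Theorem 3(c).** Fix $\gamma_\star>\gamma_0>\gamma_1>\dots>\gamma$, and put $\sigma_k=\sqrt{1-\gamma_k^2}$. The base point is $\gamma_0e_0$. Stage $k$ has setup points $Z(\gamma_k,k,N)$ and trigger $b_k=\gamma_ke_0-\sigma_ke_k$.

We have $\sigma_k^2/\gamma_k>1$ and $g(m)=0$. Hence, for $M<m$ close enough to $m$ and $N$ large, the endpoint in Lemma 10 satisfies

$$\gamma_{k-1}\xi\ge m,\qquad\sigma_k\zeta>m+\eta g\big(M-M/(\gamma_k^2N)\big).$$

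It also satisfies $\gamma_k\xi<\sigma_k\zeta$. In the first alternative of Lemma 10 this follows from $\gamma_k<\sigma_k$, and in the second it follows from the display.

Continue with arbitrary samples from the support of $P_k$. The base point and all points of earlier stages have score at least $\gamma_{k-1}\xi\ge m$, so they cause no update. The setup points of stage $k$ decrease neither coordinate. At an iterate $\xi'e_0+\zeta'e_k$, they cause an update only if $\gamma_k\xi'<m$, and its coefficient is at most $\eta g(M)$. By induction, every later iterate has this form and satisfies

$$\gamma_k\xi'\le\max\{\gamma_k\xi,\ m+\eta g(M)\}<\sigma_k\zeta\le\sigma_k\zeta'.$$

Thus $b_k$ stays misclassified. Once $n_k$ exceeds the length of the word, $\pi_k$ is at least the probability of the word, which does not depend on $n_k$. Choose $n_k$ so that $32\varepsilon_{n_k}$ is below this probability, and apply (6). ∎

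**Proof of Theorem 3(d).** Write $e(\psi)=(\cos\psi,\sin\psi)$. Choose

$$\pi/2<\psi_1<\psi_2<\dots<\psi_\infty<2\pi/3\quad\text{with}\quad\cos(\psi_\infty/2)\ge\gamma.$$

The base point is $e(0)$, there are no setup points, and $b_k=e(\psi_k)$. The direction $e(\psi_\infty/2)$ shows that the margin is at least $\gamma$. Put

$$\delta_j=\sin\frac{\psi_{j+1}-\psi_j}2,\qquad D_j=\sup_{v\ge0}\frac{g(\delta_jv)}{g(v)}.$$

The heavy tail makes $D_j$ finite. We require $n_j\ge2^jD_j/|\cos\psi_1|$.

Fix $k\ge2$ and run (SGD) under $P_k$. The angle $\chi$ of $w_t$ lies in $[0,\psi_{k-1}]$. Let $\psi'=(\psi_{k-1}+\psi_k)/2$ and $X_t=\langle w_t,e(\psi')\rangle$. If $X_t>0$, then $\chi>\psi'-\pi/2$, so for $j<k$,

$$-\frac\pi6\le\psi_j-\chi\le\frac\pi2-\frac{\psi_{j+1}-\psi_j}2.$$

Hence $\langle w_t,b_j\rangle\ge\delta_j\|w_t\|$. Up to a positive factor, the conditional mean of $X_{t+1}-X_t$ is then at most

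$$g(\|w_t\|)\Big(-|\cos\psi_1|+\sum_{j<k}D_j/n_j\Big)\le0.$$

The inequality $(x+y)_+^2\le x_+^2+2x_+y+y^2$ and Lemma 7 now give

$$\mathbb E(X_t)_+^2\le\eta\,\mathbb EA_t=O(m_t).$$

All scores before time $t$ are at most $A_t$. Thus $A_t\ge\eta tg(A_t)$, which means $A_t\ge m_t$. If $\langle w_t,b_k\rangle>0$, then $0<\psi'-\chi<\pi/2-(\psi_k-\psi_{k-1})/2$, and so

$$X_t\ge\delta_{k-1}\|w_t\|\ge\delta_{k-1}\gamma m_t.$$

By Markov's inequality, this has probability $O(1/m_t)\to0$. Choose $n_k$ so that $\pi_k\ge1/2$, and apply (6). ∎

**Proof of Theorem 2.** Part (a) is Theorem 3(a) with $\theta=1$.

For (b), Theorem 3(c) with $\varepsilon_t=1/t$ and Theorem 3(d) cover separation margin and heavy tails. Suppose that $m=\infty$ and the tail is not heavy. Then, for every $\epsilon>0$,

$$\limsup_{M\to\infty}\frac{T((1+\epsilon)M)}{T(M)}=\infty. \tag{8}$$

Otherwise, iterating the bound finitely many times would bound $g(v)/g(2v)$.

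By (5), we can fix $N$ and $\epsilon\in(0,1)$ with $1+2\epsilon+7\epsilon/\gamma<R_N$. Use the base point $\gamma e_0$, the setup points $Z(\gamma,k,N)$, and the triggers $b_k=\gamma e_0-\sigma e_k$.

At stage $k$, let $M\ge\eta/\epsilon$ tend to infinity along a sequence realizing (8), and put $n=\lfloor\epsilon^2T((1+\epsilon)M)\rfloor$. The word of Lemma 10 has length $r=o(n)$. Its endpoint is within $2\epsilon M/\gamma$ of

$$f=(1+2\epsilon)Me_0/\gamma+\zeta e_k,$$

whose scores on the support of $P_k$ are at least $(1+2\epsilon)M$.

We have $\eta ng((1+\epsilon)M)\le2\epsilon^2M$ and $m_n\le2M$, so $A_n\le9M/\gamma^2$. For every continuation in the support of $P_k$, (3) gives

$$\|w_n-f\|^2\le(4+38)\,\epsilon^2M^2/\gamma^2.$$

Consequently,

$$\langle w_n,b_k\rangle\le(1+2\epsilon+7\epsilon/\gamma-R_N)M<0.$$

Let $p_k$ be the least $P_k$-mass of a setup point. Taking $n_k=n$ far enough along the sequence, (6) gives

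$$\mathcal E(n_k)\ge\frac{p_k^r}{32n_k}\ge e^{-n_k/k}.$$

This holds for every $k$, so the curve is not exponential. ∎

## Appendix C. Proof of Theorem 5

For small $r>0$ and $\mu=g(m-r)$, we have $r=\phi'(\mu)-\phi'(0+)$. Hence $r/g(m-r)\to\kappa$ as $r\downarrow0$.

**Part (a).** Let $\gamma$ be the margin of $P$. Choose $r_0\in(0,m)$ with $\eta g(m-r)\le2r$ on $[0,r_0]$. Apply Lemma 8 on $[0,t)$ with

$$K=S,\quad A=\frac{2m+\eta}{\gamma^2},\quad M=m-\gamma r_0,\quad\delta=\frac{\gamma r_0}{2A},\quad a=\eta g\Big(m-\frac{\gamma r_0}2\Big).$$

Except with probability $\exp(A/a-pt/2)$, some $w_\tau$ with $\tau<t$ has all scores at least $m-\gamma r_0$. Then $f=w_\tau+\gamma r_0u$ has all scores at least $m$, and $\|w_\tau-f\|=r_0$.

If $\|w_s-f\|\le r_0$, then $m-v_s\le r_0$, so either $a_s=0$ or $a_s\le2(m-v_s)$. By (1), the distance to $f$ does not increase. All scores therefore remain at least $m-r_0>0$ from time $\tau$ on. ∎

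**Part (b).** We construct resting states from which one rare sample starts a growing oscillation.

Choose $\lambda>2$ and $r_0\in(0,m)$ with $\eta g(m-r)\ge\lambda r$ on $[0,r_0]$. Put

$$\tau=\frac{r_0}{4m},\qquad c=\frac12-\frac1\lambda,\qquad\chi=\frac{\sqrt{1+c\lambda^2\tau^2}-1}{\lambda\tau},\qquad C=\max\{2,1/\chi\}.$$

Choose $\gamma_0\in(0,1/4]$ so small that $\sigma_0=\sqrt{1-4\gamma_0^2}$ satisfies

$$\sigma_0-C\gamma_0^2\ge\frac12,\qquad\sigma_0^2-\frac2\lambda\Big(1+\frac{C\gamma_0^2}\tau\Big)\ge c. \tag{9}$$

Write vectors as $(\xi,\omega,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^2$.

*Resting states.* The base point is $(\gamma_0,0,0)$. Fix $0<\omega_1<\omega_2<\dots<\eta/4$, and let $s_k=(2\gamma_0,2\omega_k/\eta,0)$. If $s_k$ is the first sample, then $w_1=(\eta\gamma_0,\omega_k,0)$.

Under repetitions of the base point, the first coordinate is nondecreasing and bounded. Its limit $\bar\xi$ does not depend on $k$ and satisfies $g(\gamma_0\bar\xi)=0$. Put

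$$w^{(k)}=(\bar\xi,\omega_k,0),\qquad\bar\gamma=m/\bar\xi\le\gamma_0.$$

*Triggers.* Let $\beta=\min\{1/2,m/\eta\}$ and $\omega_k'=(\omega_k+\omega_{k+1})/2$. Define

$$b_k=\Big(\frac{m-\beta\omega_k'}{\bar\xi},\ \beta,\ \big(\tfrac12,0\big)\Big).$$

Its first coordinate lies in $[3\bar\gamma/4,\bar\gamma]$. Its score at $w^{(j)}$ is $m+\beta(\omega_j-\omega_k')$, which is below $m$ for $j=k$ and above $m$ for $j>k$. Feeding $b_k$ at $w^{(k)}$ therefore gives a state with

$$\zeta\ne0,\qquad0\le\Delta:=\bar\gamma\xi-m\le C\bar\gamma^2\|\zeta\|. \tag{10}$$

*Amplification.* For a unit vector $\nu\in\mathbb R^2$, the point $z(\nu)=(\bar\gamma,0,\sigma_0\nu)$ has score $m+\Delta+\sigma_0\langle\zeta,\nu\rangle$.

Suppose that (10) holds and $\|\zeta\|\le4m$. Put $r=\tau\|\zeta\|\le r_0$. By (9) and $\tau<1/4$, we have $r+\Delta\le\sigma_0\|\zeta\|$. Hence some $z(\nu)$ has score exactly $m-r$. Feed this point. Its coefficient is $a\ge\lambda r$, so (9) gives

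$$\|\zeta^+\|^2=\|\zeta\|^2-2a(r+\Delta)+\sigma_0^2a^2\ge\|\zeta\|^2+ca^2.$$

The function $x\mapsto(\sqrt{1+cx^2}-1)/x$ is increasing, and $a/\|\zeta\|\ge\lambda\tau$. Hence

$$\|\zeta^+\|\ge\|\zeta\|+\chi a\ge(1+\chi\lambda\tau)\|\zeta\|.$$

As $\Delta$ increases by $\bar\gamma^2a$, condition (10) is preserved. After finitely many steps, $\|\zeta\|>4m$. The *test point* $z(-\zeta/\|\zeta\|)$ then has score at most $m-\|\zeta\|/2<0$.

Now increase the first coordinate of the test point and of each point in this amplifying word slightly, keeping it at most $2\gamma_0$. These points then have score greater than $m$ at every $w^{(j)}$. By continuity of $g$, if the increase is small enough, $b_k$ followed by the amplifying word still misclassifies the test point. This remains true for every starting state in some open ball $U_k$ centered at $w^{(k)}$.

*The distribution.* The setup points of stage $k$ are $s_k$, the points of the amplifying word, and the test point. All points used have norm at most $1$ and first coordinate at least $3\bar\gamma/4$, so Assumption 2 holds.

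Every point in the support of $P_k$, except possibly the base point, has score greater than $m$ at $w^{(k)}$. Shrink $U_k$ so that this holds throughout $U_k$. The word consisting of $s_k$ and sufficiently many base points enters $U_k$. Under $P_k$, only the base point causes updates afterwards, and it continues the monotone approach to $w^{(k)}$. The iterate thus stays in $U_k$.

Consider the sample sequences of length $n_k$ that begin with this word, continue in the support of $P_k$, and end with $b_k$ followed by the amplifying word. They all misclassify the test point. By the estimates preceding (6), $\mathcal E(n_k)\ge c_k/n_k$, where $c_k>0$ does not depend on $n_k$ or on later stages. Choose $n_k$ large enough that $\varepsilon_{n_k}\le c_k$. ∎

## Appendix D. Proof of Theorem 6

Let $\gamma$ be the margin of $P$. Now $a_s=\eta g(v_s-\sqrt s)$. Relations (1) and (2) still hold, and $\langle w_s,\bar z\rangle$ is still nondecreasing. Fix an integer $J>7/\gamma^2$. For large $t$, put

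$$L=\sqrt t,\qquad h=L/J\ge m+\eta,\qquad t_j=\lceil(jh)^2\rceil\quad(0\le j\le J).$$

An update requires $v_s<\sqrt s+m$. As in Lemma 7, this gives

$$A_t\le(2L+2m+\eta)/\gamma^2\le A:=3L/\gamma^2.$$

For $1\le j\le J$ and $s\in[t_{j-1},t_j)$, we have $a_s\ge\eta/2$ whenever $v_s\le(j-1)h$. Apply Lemma 8 on this interval with $K=\{\bar z\}$, $\delta=\gamma^2/(3J)$ and $M=(j-2)h$. Since $t_j-t_{j-1}\ge t/J^2-1$, we obtain

$$\langle w_{t_j},\bar z\rangle\ge(j-2)h\qquad(1\le j\le J),$$

except with probability $J\exp\big(O(\sqrt t)-pt/(2J^2)\big)$.

Use the comparator $(j+1)hu$ on $[t_{j-1},t_j]$. Every update in this interval has $v_s<jh+m$, so by (1) the distance to the comparator does not increase. The initial squared distance is $4h^2/\gamma^2$. By (2), each of the $J-1$ changes of comparator adds at most $7h^2/\gamma^2$. Hence

$$\|w_t-(L+h)u\|^2\le\frac{7Jh^2}{\gamma^2}=\frac{7L^2}{J\gamma^2}<L^2.$$

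Every $z\in S$ then has score at least $h>0$. The exceptional probability is exponentially small in $t$, which proves the theorem. ∎
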